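# Optimal Strata for Learned Sampling: Near-Linear Approximation Schemes and NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned stratified sampling ranks $N$ objects with a classifier, labels a pilot sample of $m$ of them, and cuts the ranking into $H$ strata from which $n$ further samples are drawn. Walenz, Sintos, Roy and Yang gave an $O(H)$-approximation for the cuts that minimize the estimated variance. It takes time roughly quadratic in $m$ and assumes that every stratum has at least $4n$ objects. We improve the ratio to $1+\varepsilon$, make the time linear in $m$, and remove the assumption. The guarantee extends to integer sample allocations. We also prove that minimizing their objective exactly is NP-hard, even under their assumption.

## 1 Introduction

When the predicate in a counting query is expensive, the count has to be estimated from few evaluations. Walenz, Sintos, Roy and Yang [1] proposed ranking the objects with a cheap classifier and sampling from consecutive ranges of the ranking. The accuracy then depends on where the ranges are cut, as the next example shows.

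**Example 1 (a narrow uncertain band).** A classifier ranks a million documents by relevance, and we can afford to read $n=10{,}000$ more. The pilot labels are all negative below a band of 5,000 documents and all positive above it. A natural design makes this band a stratum and reads all of it. The analysis of the dynamic program in [1] allows no stratum smaller than 40,000. Even among such designs, its approximation ratio for four strata is about 145.

Optimizing the cuts is difficult for three reasons. The variance under Neyman allocation is not a sum over strata. The cost of a stratum can fall as the stratum grows, which rules out the usual acceleration of histogram dynamic programs. Finally, when a stratum is sampled almost in full, moving one boundary by one object can change the variance by a large factor.

We first show that $O(Hm)$ positions always contain an exactly optimal set of boundaries. We then approximate the variance of a design while counting its samples exactly. This gives a $(1+\varepsilon)$-approximation in time linear in $m$, with no hypothesis on stratum sizes (Theorem 2). If strata have at least $2n$ objects, a second scheme saves a factor of $H$. For fixed $\varepsilon$, its time bound improves that of the dynamic program in [1] for every $H$ (Theorem 3). The ratio cannot be lowered to 1 in polynomial time unless P = NP (Theorem 4).

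## 2 Problem Definition

The objects occupy positions $1,\dots,N$. Those at positions $\imath_1<\dots<\imath_m$ are *pilots*, each labeled positive or negative. We are also given integers $H\ge1$, $1\le n\le N$, $L\ge1$ and $\mu\ge2$. The last two are the thresholds $N_\sqcup$ and $m_\sqcup$ of [1].

A *stratification* is a sequence of integer boundaries $0=b_0<\dots<b_H=N$. Stratum $h$ is the interval $(b_{h-1},b_h]$. It has $N_h$ objects and $m_h$ pilots, of which $p_h$ are positive and $q_h$ negative. The stratification is *feasible* if $N_h\ge L$ and $m_h\ge\mu$ for all $h$. The pilot variance of stratum $h$ is
$$s_h^2=\frac{p_hq_h}{m_h(m_h-1)}.$$
The stratum is *pure* if $s_h=0$ and *mixed* otherwise. A mixed stratum satisfies
$$1/m\le 1/m_h\le s_h^2\le 1/2. \tag{1}$$

A *design* is a feasible stratification together with sample sizes $n_h\le N_h$ such that $\sum_h n_h\le n$. Its estimated variance, which we simply call its variance, is
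$$v=\sum_{h\text{ mixed}}N_hs_h^2\Big(\frac{N_h}{n_h}-1\Big). \tag{2}$$
In a *fractional* design the $n_h$ are nonnegative reals, positive on mixed strata. In an *integer* design they are positive integers. We write $v^*$ for the minimum variance over designs of the kind considered, and assume that such a design exists.

If $L\ge n$, the caps $n_h\le N_h$ hold automatically. By Cauchy–Schwarz, the best fractional allocation is then Neyman's, $n_h\propto N_hs_h$ [2], with variance
$$V=\frac{A^2}{n}-Q,\qquad A=\sum_hN_hs_h,\qquad Q=\sum_hN_hs_h^2. \tag{3}$$
This is the objective of [1]. For smaller $L$ we must work with (2), since (3) can be negative, as it is for the design in Example 1.

Running times count real arithmetic operations, including square roots and rounding. As in [1], the pilot positions and the prefix sums of their labels are precomputed in $O(N\log m)$ time.

## 3 Baseline Methods

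**Pilot-based algorithms.** Theorems 1–4 of [1] give the following bounds, where $N_h^*$ are the optimal stratum sizes.

| Algorithm | Setting | Ratio | Time after precomputation |
|---|---|---|---|
| DirSol | $H=3$, $L>n$ | $(1+\frac2L)(1+\frac2{L-n})$ | $O(m^2)$ |
| LogBdr | $L>n$ | $\max\{4,\ 2+2\max_h\frac{N_h^*}{N_h^*-n}\}$ | $O(Hm^{H-1}\log^{H-1}N)$ |
| DynPgm | $L\ge4n$ | $\frac{14}3(10H-9)$, or $\frac{14}3(5H-4)$ with additive error $\varepsilon$ | $O((\log N+\frac1\varepsilon)Hm^2\log^2N)$ |
| DynPgmP | $n_h=nN_h/N$ | $2$ | $O(Hm^2\log^2N)$ |

With finer grids, [1] lowers the last ratio to $1+\varepsilon$. Its refined bound for LogBdr stays above 2. DynPgm is its only algorithm for (3) that is polynomial in $H$.

**Dynamic programming over all objects.** Stratifications are paths in a layered graph whose arcs are intervals. Recording the number of samples used solves the integer problem exactly in $O(HN^2n^2)$ time. General approximation methods for multi-objective paths [3, 4, 5] can also be run on this graph. However, it has up to order $HN^2$ arcs, whereas we want to inspect the $N$ objects only once.

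## 4 Near-Optimal Stratification Methods

Fix $0<\varepsilon\le1$ and put
$$\eta=\varepsilon/34,\qquad \gamma=1+\eta,\qquad \Lambda=\log(N/\varepsilon).$$
For $z>0$, let $\langle z\rangle$ be the least integer power of $\gamma$ that is at least $z$, and let $\langle0\rangle=0$.

### 4.1 Anchors and Types

Our algorithms rest on two ideas.

*First*, we restrict the boundaries. Put $\imath_0=0$ and $\imath_{m+1}=N+1$. The *gaps* $G_k=[\imath_k,\imath_{k+1}-1]$, for $0\le k\le m$, partition $\{0,\dots,N\}$. Moving a boundary within its gap changes no $m_h$ and no $s_h$. Given a subdivision of the gaps into intervals, called *cells*, its *anchors* are
$$\{e+jL:\ e\text{ an endpoint of a cell},\ j\in\mathbb Z,\ |j|\le H\}\cap[0,N].$$
We use two anchor sets.

- For $B_{\rm frac}$, the cells are the gaps themselves. This set has size $O(Hm)$.
- For $B_{\rm int}$, each gap $G_k$ is cut into maximal intervals on which $\langle x-\imath_k+1\rangle$ and $\langle\imath_{k+1}-x\rangle$ are both constant. This set has size $O(Hm\log N/\eta)$.

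The geometric spacing in $B_{\rm int}$ follows [1]. The shifts by multiples of $L$ let us keep the size constraint exactly. Appendix A shows that $B_{\rm frac}$ supports an optimal fractional design and $B_{\rm int}$ a nearly optimal integer design.

*Second*, we handle similar strata together. An interval with $\ell$ objects, $p$ positive pilots and $q$ negative pilots, where $r=p+q\ge2$, has *type* $(\langle\ell\rangle,\langle p\rangle,\langle q\rangle,\langle r(r-1)\rangle)$. The type determines
$$\hat s^2=\frac{\gamma\langle p\rangle\langle q\rangle}{\langle r(r-1)\rangle},\qquad \kappa=\langle\ell\rangle\hat s^2.$$
If $s^2$ is the pilot variance of the interval, then
$$s^2\le\hat s^2\le\gamma^3s^2,\qquad \ell s^2\le\kappa\le\gamma^4\ell s^2. \tag{4}$$
Although $s$ is not monotone as the interval grows, every coordinate of the type is.

A *menu* gives each type a list of options $(\alpha,w)$, where $\alpha$ is a real *slope* and $w$ a nonnegative integer *weight*. A *plan* is a feasible stratification with boundaries in a given anchor set $B$, together with one option for each stratum. Its weight is $\sum_hw_h$. Its *load* is $\sum_h\alpha_hN_h$, or $\sum_h\lceil\alpha_hN_h\rceil$ when we seek an integer design.

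Let $F(k)$ be the least load of a plan of weight exactly $k$, or $\infty$ if there is none. Appendix B computes $F(0),\dots,F(K)$ in time linear in both $|B|$ and $K$.

### 4.2 Optimizing the Design

We give three algorithms:

- **AncSol** is exact for constant $H$ and for proportional allocation.
- **RateApx** is a $(1+\varepsilon)$-approximation for all instances.
- **FastApx** is a faster $(1+\varepsilon)$-approximation when $L\ge2n$.

**AncSol.** For constant $H$, we try all stratifications with boundaries in $B_{\rm frac}$. For proportional allocation, we run a dynamic program over $B_{\rm frac}$. Details are in Appendix A.

**Theorem 1.** *If $H$ is constant and $L\ge n$, AncSol minimizes (3) exactly in $O(N\log m+m^{H-1})$ time. For any $H$ and $L$, it finds an optimal stratification under proportional allocation in $O(N\log m+H^2m^2)$ time.*

**RateApx.** Write $\rho_h=N_h/n_h-1$. A mixed stratum contributes the product $N_hs_h^2\rho_h$ to (2), so its factors can be rounded without cancellation. It uses $N_h/(1+\rho_h)$ samples, which is linear in $N_h$ and can be counted exactly as a load. Put
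$$\rho_0=\frac{\eta}{mN},\qquad P=\{0\}\cup\{\langle z\rangle:\rho_0\le z\le N^2\},\qquad K=\lceil4H/\eta\rceil.$$
Use $B_{\rm frac}$ for fractional designs and $B_{\rm int}$ for integer designs. For each power of two $t\in[1/(2m),N^2]$, set $\delta=\eta t/H$ and compute $F(0),\dots,F(K)$ for this menu:

- A mixed type has the option $\big(1/(1+\rho),\ \lceil\kappa\rho/\delta\rceil\big)$ for each $\rho\in P$.
- A pure type has the single option $(0,0)$ in the fractional case and $(1/N,0)$ in the integer case.

Among all pairs $(t,k)$ with $F(k)\le n$, choose one minimizing $k\delta$. Return its plan, with $n_h$ equal to the load of stratum $h$. Appendix C proves our main result.

**Theorem 2.** *For every instance and every $0<\varepsilon\le1$, RateApx finds a design of variance at most $(1+\varepsilon)v^*$. Its running time is*

- *$O(N\log m+H^3m(\Lambda/\varepsilon)^3)$ for fractional designs;*
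- *$O(N\log m+H^3m(\Lambda/\varepsilon)^4)$ for integer designs.*

There is no additive error, and no constraint is relaxed. If $1/\varepsilon$ is an integer, all numbers used are rationals of polynomial length. So RateApx is also a fully polynomial approximation scheme in the bit model.

**FastApx.** When $L\ge2n$, we approximate $A$ by the load and $Q$ by the weight. Many small strata together contribute little to $Q$, so the number of weights we need does not depend on $H$. The algorithm makes two passes over $B_{\rm frac}$.

1. Give each type the single option $(\hat s,0)$ and compute $a=F(0)$. If $a=0$, return that stratification.
2. Otherwise put $\delta=\eta^2a^2/n$ and $K=\lfloor\eta^{-2}\rfloor$. Give each type the single option $(\hat s,\lfloor\kappa/(\gamma^4\delta)\rfloor)$. Choose $k\le K$ minimizing $F(k)^2/n-k\delta$, and return its stratification with Neyman allocation.

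The analysis is in Appendix D.

**Theorem 3.** *If $L\ge2n$, FastApx finds a fractional design of variance at most $(1+\varepsilon)v^*$ in $O(N\log m+\varepsilon^{-3}H^2m\log N)$ time.*

Feasibility implies $H\le m/2$. For fixed $\varepsilon$, the second term is smaller than that of DynPgm by a factor of order $(m/H)\log^2N$. If $H$ is also fixed, the total time is $O(N\log m)$, the cost of the precomputation.

## 5 Hardness of Exact Optimization

For any real $\lambda$, put $\phi(s)=2\lambda s-s^2$. Completing the square in (3) gives
$$V=\frac{(A-n\lambda)^2}{n}+\Phi-n\lambda^2,\qquad \Phi=\sum_hN_h\phi(s_h). \tag{5}$$
Appendix E builds instances in which the minimizers of $\Phi$ correspond to the subsets of a list of fractions. The square vanishes exactly when the subset has a prescribed sum.

**Theorem 4.** *Minimizing (3) over feasible stratifications is NP-hard, even if all $N$ objects are listed explicitly, $L=4n$ and $\mu=4$. Unless P = NP, no $(1+\varepsilon)$-approximation uses a number of bit operations polynomial in $N$ and $\log(1/\varepsilon)$.*

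This is consistent with Theorem 2 because distinct values of $V$ can be exponentially close. The theorem concerns the fractional objective of [1]; the integer problem has the slow exact algorithm of Section 3.

## 6 Related Work

**Stratification.** The closest work is [1], from which we take the problem and the precomputation. We know of no later improvement of its guarantees for this problem. Khan, Nand and Ahmad [6] use dynamic programming for the separable objective corresponding to $A$. Brito et al. [7] solve proportional allocation exactly by shortest paths over all distinct values, so the contribution of the second part of Theorem 1 is its running time.

The recent review [8] describes search heuristics, as well as an exact solver for the sorted values of a fully observed variable. Our input differs, since labels are known only at the pilots and need not follow the ranking. For given strata, integer and capped allocations are well understood [9, 10]. In query processing, ABae [11] also stratifies with a proxy model. Yu and Zhao [12] optimize strata from a pilot for sampling with replacement, where the term $Q$ is absent.

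**Techniques.** Rounding one path criterion while optimizing another exactly is the method of Warburton [3] and Hassin [4]. Grouping endpoints geometrically is familiar from approximate segmentation with monotone costs [13, 14]; we apply it to the counts that determine the cost. Lemma 1 is a form of the usual vertex argument for difference constraints. The use of prime denominators to make subset sum hard with small numbers is due to Wojtczak [15]. Penalizing a missed target by a square is a standard device in reductions.

## 7 Conclusion and Future Work

The stratification problem of learned stratified sampling is NP-hard, and it has an approximation scheme that is linear in the pilot size and needs no assumption on stratum sizes. Like those of [1], our guarantees concern the variance estimated from the pilot. Bounding the true variance of the chosen design would require a separate statistical analysis. It also remains to reduce the dependence on $H$ and $1/\varepsilon$, and to test the algorithms experimentally.

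## Appendix

### A Details on Anchors and AncSol

**Lemma 1.** *Fix a subdivision into cells and reals $c_1,\dots,c_H$. Any feasible stratification can be turned into one whose boundaries are anchors by a finite sequence of steps of the following kind. A step preserves feasibility and keeps every boundary in its cell. It decreases one size $N_j$ by 1 and increases another size $N_i$ by 1, where $c_i\le c_j$, and changes no other size.*

*Proof.* Link the indices $h-1$ and $h$ when $N_h=L$. Call a maximal linked run of indices a *block*; it may be a single index. A block is *free* if none of its boundaries is a cell endpoint. Since $0$ and $N$ are cell endpoints, a free block has the form $\{i,\dots,j-1\}$ with $1\le i<j\le H$. By maximality, $N_i>L$ and $N_j>L$.

Shift all boundaries of this block by $+1$ if $c_i\le c_j$, and by $-1$ otherwise. This is a step of the required kind, with the roles of $i$ and $j$ exchanged in the second case. Repeat until one of these boundaries reaches a cell endpoint or the shrinking stratum has size $L$. The block has then ceased to be free or merged with a neighbor. No link was broken, so the number of free blocks has dropped.

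Once no free block remains, every boundary differs from a cell endpoint by a multiple of $L$ of magnitude at most $HL$. ∎

**Lemma 2.** *Some optimal fractional design has all its boundaries in $B_{\rm frac}$. The same holds for the optimum under proportional allocation.*

*Proof.* Apply Lemma 1 to an optimal design with $c_h=s_h^2$. Whenever a step moves one unit of size from stratum $j$ to stratum $i$, also move $f=n_j/N_j\le1$ samples. The budget and the caps still hold, and a proportional allocation stays proportional.

The sampling rate of stratum $j$ is unchanged, so its term in (2) does not increase. This settles the case $s_i=0$. Otherwise both strata are mixed, and the term of stratum $j$ falls by exactly $s_j^2(1/f-1)$. By Cauchy–Schwarz,
$$\frac{(N_i+1)^2}{n_i+f}\le\frac{N_i^2}{n_i}+\frac1f.$$
So the term of stratum $i$ rises by at most $s_i^2(1/f-1)\le s_j^2(1/f-1)$. ∎

**Lemma 3.** *Some integer design with boundaries in $B_{\rm int}$ has variance at most $1+10\eta$ times the integer optimum.*

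*Proof.* In an optimal integer design, call stratum $h$ *dense* if $n_h\ge N_h/2$. Apply Lemma 1 with $c_h=1$ for dense strata and $c_h=0$ for the others. Let $d_h$ be the total change in $N_h$. No step increases the total size of the dense strata, so $\sum_{h\text{ dense}}d_h\le0$.

Consider a boundary $b_h\in G_k$ with $0<h<H$. Both adjacent strata contain pilots, so $N_h\ge b_h-\imath_k+1$ and $N_{h+1}\ge\imath_{k+1}-b_h$. Since $b_h$ stays in its cell, it moves by at most $\eta\min(N_h,N_{h+1})$. Hence $|d_h|\le2\eta N_h$ for every $h$.

Write the term of stratum $h$ as $s_h^2N_hu_h/n_h$, where $u_h=N_h-n_h$.

- If $h$ is dense, replace $n_h$ by $n_h+d_h\ge(1-4\eta)n_h>0$. Then $u_h$ is unchanged.
- Otherwise keep $n_h$. Since $u_h>N_h/2$, the new value of $u_h$ lies between $(1-4\eta)u_h$ and $(1+4\eta)u_h$.

The result is an integer design within the budget. Each term grows by a factor of at most $(1+2\eta)/(1-4\eta)\le1+10\eta$. ∎

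**Proof of Theorem 1.** For constant $H$, Lemma 2 leaves $O(m^{H-1})$ candidates. Each is checked and evaluated by (3) in constant time.

Under proportional allocation, (2) equals $(N/n-1)Q$, so we minimize $Q$. For $x\in B=B_{\rm frac}$, let $C_h(x)$ be its least value over $h$ feasible strata covering $(0,x]$. Then
$$C_h(x)=\min_y\{C_{h-1}(y)+s^2(x-y)\},$$
where $y\in B$ ranges over the feasible last strata $(y,x]$, and $s^2$ is the pilot variance of $(y,x]$.

For $y\in G_i$ and $x\in G_j$ with $j-i\ge\mu$, the value $s^2$ depends only on $(i,j)$. Sweep $x$ upward through $B\cap G_j$ while maintaining the minimum of $C_{h-1}(y)-s^2y$ over those $y\in B\cap G_i$ with $y\le x-L$. This takes $O(|B\cap G_i|+|B\cap G_j|)$ time. Summing over $i$, $j$ and $h$ gives $O(Hm|B|)=O(H^2m^2)$. ∎

### B Details on Computing Plans

A sorted anchor set is built by merging $2H+1$ shifted copies of the list of cell endpoints. One further merge gives the pilot counts at each anchor. These costs are within the bounds of Theorems 1–3.

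**Lemma 4.** *Suppose each type has at most $M$ options, each computable in constant time, and the menu uses $S$ slopes in all. Then $F(0),\dots,F(K)$ and plans attaining the finite values can be computed in time*
$$O\big(H\,|B|\,(K+1)\,(S+M\log N/\eta)\big).$$

*Proof.* Fix $x\in B$. The $y\in B$ for which $(y,x]$ is a feasible stratum form a prefix of $B$. Each coordinate of the type of $(y,x]$ is monotone in $y$ and takes $O(\log N/\eta)$ values. So the prefix splits into $O(\log N/\eta)$ *runs* of constant type.

For a fixed coordinate and threshold, the first $y$ at which the coordinate is at most the threshold is nondecreasing in $x$. The end of the feasible prefix is also nondecreasing in $x$. One pointer sweep per threshold, followed by a four-way merge for each $x$, therefore finds all runs in $O(|B|\log N/\eta)$ time.

Let $F_h(x,k)$ be the least load of $h$ strata that cover $(0,x]$ and have weight $k$. Set $F_0(0,0)=0$. All other entries with $h=0$, and all entries with $k<0$, are infinite. Then $F(k)=F_H(N,k)$, and
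$$F_h(x,k)=\min_{J}\ \min_{(\alpha,w)}\Big\{\alpha x+\min_{y\in J}\big(F_{h-1}(y,k-w)-\alpha y\big)\Big\}.$$
Here $J$ ranges over the runs of $x$, and $(\alpha,w)$ over the options for the type of $J$. For integer loads, take the ceiling of the expression in braces. This is valid because $F_{h-1}$ is then integer-valued and the ceiling commutes with a minimum.

An array can be preprocessed in linear time so that the position of the minimum of any subarray is found in constant time [16]. For each $h$, $k$ and slope $\alpha$, preprocess the array $y\mapsto F_{h-1}(y,k)-\alpha y$. This takes $O(H(K+1)S|B|)$ time in all. Each table entry then takes $O(M\log N/\eta)$ time, and back pointers recover the plans. ∎

### C Details on RateApx

**Lemma 5.** *For any $t$, a plan of load at most $n$ and weight $k$ yields a design of variance at most $k\delta$.*

*Proof.* The load of each stratum is an admissible sample size, and the loads sum to at most $n$. A mixed stratum using $\rho$ has $N_h/n_h-1\le\rho$. By (4), its term in (2) is at most $\kappa_h\rho\le w_h\delta$. ∎

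Let $\bar v$ be the least variance of a design with boundaries in the anchor set used.

**Lemma 6.** *For some $t$ tried by RateApx, there is a plan of load at most $n$ and weight $k\le K$ with $k\delta\le\gamma^7\bar v$.*

*Proof.* Take a design attaining $\bar v$. If $\bar v=0$, all its mixed strata are sampled in full. Choosing $\rho=0$ for them gives weight 0 and load at most $n$, for every $t$. So assume $\bar v>0$. We first show that
$$1/m\le\bar v\le N^2. \tag{6}$$
The upper bound follows from $n_h\ge1$ in the integer case, and by comparison with proportional allocation in the fractional case.

For the lower bound, observe that $\sum_{h\text{ mixed}}(N_h-n_h)\ge1$. In the integer case this follows from $\bar v>0$. In the fractional case the mixed strata hold at least $n+1$ objects, since otherwise sampling them in full would give variance 0. By (1), each term of (2) is at least $(N_h-n_h)/m$. This proves (6).

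By (6), one of the values $t$ satisfies $t\le\bar v<2t$. A mixed stratum has $N_hs_h^2\ge N_h/m_h\ge1$, so $\rho_h=N_h/n_h-1\le\bar v\le N^2$. Choose for it the option
$$\rho_h'=\langle\max(\rho_h,\rho_0)\rangle\in P.$$
Since $\rho_h'\ge\rho_h$, its load is at most $n_h$. This remains true after taking the ceiling when $n_h$ is an integer. Pure strata also have load at most $n_h$, so the total load is at most $n$.

Using (4), (6) and $\rho'_h\le\gamma(\rho_h+\rho_0)$, the weight $k$ satisfies
$$k\delta\le\sum_{h\text{ mixed}}\kappa_h\rho_h'+H\delta\le\gamma^5(\bar v+N\rho_0)+\eta t\le(\gamma^6+\eta)\bar v\le\gamma^7\bar v.$$
Finally, $\gamma^7<2$ and $\bar v<2t$ give $k<4H/\eta\le K$. ∎

**Proof of Theorem 2.** By Lemmas 5 and 6, the output has variance at most $\gamma^7\bar v$. By Lemmas 2 and 3, this is at most
$$\gamma^7(1+10\eta)v^*\le e^{17\eta}v^*=e^{\varepsilon/2}v^*\le(1+\varepsilon)v^*.$$
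There are $O(\log N)$ values of $t$, and $M,S=O(\Lambda/\eta)$. By Lemma 4, the time after precomputation is $O(H^2|B|(\Lambda/\eta)^3)$. Substituting the sizes of $B_{\rm frac}$ and $B_{\rm int}$ gives the two bounds. ∎

### D Details on FastApx

Since $N_h\ge2n$, every feasible stratification satisfies $\sum_h\sqrt{N_hs_h^2}\le A/\sqrt{2n}$. Together with (3), this gives
$$Q\le\Big(\sum_h\sqrt{N_hs_h^2}\Big)^2\le\frac{A^2}{2n}\le V\le\frac{A^2}{n}. \tag{7}$$

**Proof of Theorem 3.** By (4), the load of any plan lies between $A$ and $\gamma^{3/2}A$. If $a=0$, the returned stratification has variance 0. So assume $a>0$.

By Lemma 2, fix an optimal stratification with boundaries in $B_{\rm frac}$, and let $A^*$ and $Q^*$ be its two sums. Applying (7) to it and to the plan from the first pass gives
$$v^*\le a^2/n\le\gamma^3(A^*)^2/n\le2\gamma^3v^*\le4v^*.$$
Hence $\eta^2v^*\le\delta\le4\eta^2v^*$.

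In the second pass, (4) shows that every plan of weight $k$ has $k\delta\le Q$. So a plan attaining $F(k)$ has variance at most $F(k)^2/n-k\delta$. It suffices to bound this expression at the weight $k^*$ of the optimal stratification. That weight is in the table, because $k^*\delta\le Q^*\le v^*$ implies $k^*\le K$.

For the optimal strata put $z_h=\kappa_h/\gamma^4$, so that $\gamma^{-4}N_hs_h^2\le z_h\le N_hs_h^2$. Rounding $z_h$ down to a multiple of $\delta$ loses at most
$$\min(z_h,\delta)\le\sqrt{\delta N_hs_h^2}.$$
By (7), these losses sum to at most $\sqrt{\delta v^*}\le2\eta v^*$, whatever the value of $H$. Since $\gamma^{-4}\ge1-4\eta$ and $Q^*\le v^*$,
$$k^*\delta\ge\gamma^{-4}Q^*-2\eta v^*\ge Q^*-6\eta v^*.$$
Since $\gamma^3\le1+4\eta$ and $(A^*)^2/n\le2v^*$,
$$F(k^*)^2/n\le\gamma^3(A^*)^2/n\le(A^*)^2/n+8\eta v^*.$$
Subtracting, the output has variance at most $(1+14\eta)v^*\le(1+\varepsilon)v^*$.

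Each nonzero $\hat s^2$ is a power of $\gamma$ in $[1/m,\gamma^3/2]$. So Lemma 4 applies with $M=1$, $S=O(\log m/\eta)$, $K\le\eta^{-2}$ and $|B|=O(Hm)$, which gives the stated time. ∎

### E Details on Hardness

We begin with a variant of the rational subset sum problem of [15].

**Lemma 7.** *The following problem is NP-hard. Given integers $0<c_i<d_i$ for $1\le i\le r$ and a positive integer $T$, all in unary, decide whether $\sum_{i\in I}c_i/d_i=T$ for some set $I$.*

*Proof.* We reduce from Exact Cover by 3-Sets, which is NP-complete [17]. It asks whether a family $\mathcal F$ of triples has a subfamily partitioning the ground set $U$.

Assign distinct primes $\pi_e>3|\mathcal F|$ of polynomial size to the elements $e\in U$. Create the fraction $\sum_{e\in X}1/\pi_e$ for each $X\in\mathcal F$, and the fraction $1-1/\pi_e$ for each $e\in U$. Put $T=|U|$. All numerators and denominators are polynomially bounded.

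The fractions of the triples sum to less than 1. So a subset with sum $T$ contains all $|U|$ element fractions. If its triples cover $e$ exactly $t_e$ times, the requirement becomes $\sum_e(t_e-1)/\pi_e=0$. Clearing denominators shows that $\pi_e$ divides $t_e-1$, which forces $t_e=1$. Conversely, an exact cover gives sum $T$. ∎

Given such an instance, put
$$D=\max_id_i,\quad R=100D^2,\quad \lambda=4r+2,\quad L=2\lambda R^3,\quad n=L/4,\quad H=3r+1,\quad \mu=4.$$
We use this $\lambda$ in (5). The function $\phi$ is strictly increasing on $[0,1/2]$, and $\phi(0)=0$.

**Lemma 8.** *For each input fraction $c/d$, we can compute in polynomial time integers $k,l,x,y$ such that*

1. *$4\le k<l$, $\ l^2<L/10$, and $L<x<y<1.1L$;*
2. *$x\,\phi(1/k)=y\,\phi(1/l)$;*
3. *$x/k$ is an integer, and $x/k-y/l=c/d$.*

*Proof.* Let $j$ be the least positive multiple of $d$ with $cdj^3\ge R^3$. Put
$$k=jd,\qquad l=(j+1)d,\qquad x=cj^2(2\lambda l-1),\qquad y=c(j+1)^2(2\lambda k-1).$$
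Both sides of property 2 equal $c(2\lambda k-1)(2\lambda l-1)/d^2$. The number $x/k=c(j/d)(2\lambda l-1)$ is an integer. Since $jl=(j+1)k$,
$$\frac xk-\frac yl=\frac cd\big[j(2\lambda l-1)-(j+1)(2\lambda k-1)\big]=\frac cd.$$
This proves property 3.

Let $\theta=(cd)^{1/3}\in[1,D]$. By the minimality of $j$,
$$\theta(j+1)<R+\theta(d+1)\le R+2D^2=1.02R.$$
Therefore $y<2\lambda cd(j+1)^3<1.02^3L<1.1L$. Also $x>2\lambda cdj^3\ge L$, and $x<y$ by property 2. Finally, $k\ge d^2\ge4$ and $l^2\le(1.02RD)^2<L/10$. ∎

**The instance.** Arrange the objects in consecutive segments
$$W_0,\ Z_1,\ W_1,\ \dots,\ Z_r,\ W_r.$$
Each *wall* $W_i$ has exactly four pilots, which include its first and last objects. Exactly one of the four is positive.

The *gadget* $Z_i$ uses the numbers $k_i,l_i,x_i,y_i$ of Lemma 8. It has $z_i=x_i+y_i-1$ objects, so $2L<z_i<2.2L$. Number them locally from 1. Its pilots are:

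- a *left cluster* of $k_i^2-1$ negative pilots inside $(0.5L,\,0.6L]$;
- one positive pilot at position $x_i$;
- a *right cluster* of $l_i^2-1$ negative pilots inside $(1.5L,\,1.6L]$.

The walls have lengths $|W_i|=L$ for $i\ge1$ and
$$|W_0|=2\Big(n\lambda+T-\sum_i x_i/k_i\Big)-rL. \tag{8}$$
This is an integer. Since $x_i/k_i<L/2$, it is at least $\lambda L/2-2rL=L$. The total size $N$ is polynomial in the input size.

**Lemma 9.** *In every feasible stratification, stratum $3i+1$ contains $W_i$ and no other pilots. For $i\ge1$, strata $3i-1$ and $3i$ lie inside $Z_i$ and contain its left and right clusters, respectively. One of these two strata contains its positive pilot.*

*Proof.* We show by induction that $b_{3i+1}$ is at least the last position of $W_i$. For $i=0$ this holds because stratum 1 needs four pilots. If it holds for $i-1$, then $b_{3i}\ge2L$ in the local coordinates of $Z_i$, which is beyond all pilots of $Z_i$. Stratum $3i+1$ must therefore find its four pilots in $W_i$ or later, and the claim follows for $i$.

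All pilots of $Z_i$ also lie among its last $2L$ objects. So the same induction from the right shows that $b_{3i}$ is less than the first position of $W_i$. Thus stratum $3i+1$ contains $W_i$.

In the local coordinates of $Z_i$, the size constraints now give
$$0\le b_{3i-2}<0.2L,\qquad L\le b_{3i-1}<1.2L,\qquad 2L\le b_{3i}\le z_i.$$
The remaining assertions follow from the positions of the pilots. ∎

A stratum with exactly one positive pilot has $s_h^2=1/m_h$. So wall strata have $s_h=1/2$. The two strata inside $Z_i$ have standard deviations $(1/k_i,\,0)$ or $(0,\,1/l_i)$, according to which one takes the positive pilot.

Call a stratification *tight* if its wall strata are exactly the walls and each $Z_i$ is split into sizes $(x_i,\,y_i-1)$ or $(x_i-1,\,y_i)$. By property 1 of Lemma 8, all $2^r$ tight stratifications are feasible. Put
$$\Phi_0=\phi(1/2)\sum_{i=0}^r|W_i|+\sum_{i=1}^rx_i\,\phi(1/k_i).$$

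**Lemma 10.** *Every feasible stratification has $\Phi\ge\Phi_0$, with equality exactly when it is tight.*

*Proof.* Charge each object the value $\phi(s_h)$ of its stratum. Wall objects pay $\phi(1/2)$.

Suppose the left stratum of $Z_i$ takes the positive pilot. Each of the first $x_i$ objects of $Z_i$ then lies in that stratum or in a wall stratum, and pays at least $\phi(1/k_i)$. So $Z_i$ pays at least $x_i\phi(1/k_i)$. Since $\phi(1/2)>\phi(1/k_i)>0$, equality holds exactly when the left stratum consists of these $x_i$ objects and the pure right stratum consists of the rest of $Z_i$.

If the right stratum takes the positive pilot, the same argument applies to the last $y_i$ objects. It gives the bound $y_i\phi(1/l_i)$, which equals $x_i\phi(1/k_i)$ by property 2. ∎

**Proof of Theorem 4.** Consider the tight stratification in which the right stratum takes the positive pilot exactly for $i\in I$. By property 3 and (8),
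$$A=\frac12\sum_i|W_i|+\sum_i\frac{x_i}{k_i}-\sum_{i\in I}\frac{c_i}{d_i}=n\lambda+T-\sum_{i\in I}\frac{c_i}{d_i}.$$
By (5) and Lemma 10, $v^*\le\Phi_0-n\lambda^2$ holds exactly when some tight stratification has $A=n\lambda$. This happens exactly when some subset of the fractions sums to $T$. Lemma 7 now gives NP-hardness.

For the second assertion, put $E=4n\prod_i(k_il_i)^2$. By Lemma 9, every feasible value of $V$ is a multiple of $1/E$. Also $v^*\le N^2$. With $\varepsilon=1/(2EN^2)$, any $(1+\varepsilon)$-approximate stratification is therefore optimal. Its variance is rational and can be compared exactly with $\Phi_0-n\lambda^2$. Since $\log(1/\varepsilon)$ is polynomial in the input size, an algorithm polynomial in $N$ and $\log(1/\varepsilon)$ would give P = NP. ∎
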